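# Nearly Optimal Finite-Time Estimates for the Identification of Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast empirical costs approach their expected values, uniformly over a family of models with fading memory driven by an i.i.d. input. The hypotheses are those of Vidyasagar and Karandikar: the losses are bounded, truncating the memory to $k$ steps changes them by at most $\mu_k$, and the truncated family has P-dimension at most $d(k)$. For arbitrary $\mu_k$ and $d(k)$, we give upper and lower estimates whose ratio is at most of order $\sqrt{\log^* t}$, where $t$ is the length of the record and $\log^*$ is the iterated logarithm. A corresponding lower estimate holds for every identification algorithm.

In most of the standard cases the two estimates agree up to a constant. For instance, when $\mu_k=k^{-\alpha}$ with $\alpha>1/2$ and $d(k)=d$, the sample complexity is of order $d\epsilon^{-2}$, whereas the earlier estimate requires $d\epsilon^{-2-1/\alpha}\ln(1/\epsilon)$. When the P-dimension is bounded, the rate $t^{-1/2}$ is guaranteed if and only if $\sum_k\mu_k\sqrt{(\ln k)/k}$ converges.

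## 1 Introduction

In system identification, a model is selected by its cost on a finite record, but it is judged by its expected cost. Ljung [12] showed that this procedure is sound when the empirical costs converge uniformly over the model family, a property known as UCEM (uniform convergence of empirical means). For a record of a given length there are three questions, each more demanding than the last:

1. How long a record is enough to make all the empirical costs accurate to within $\epsilon$?
2. Are there model families for which so long a record is needed?
3. Could some other identification algorithm manage with a shorter one?

Finite-time answers to Question 1 for linear models appear in [21, 4]. For nonlinear models, Vidyasagar and Karandikar [20] assumed only that the losses lie in $[0,M]$ and that

- discarding all but the last $k$ inputs changes each loss by at most $\mu_k$, and
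- the truncated losses form a family of P-dimension at most $d(k)$.

Their main result, Theorem 2 of [20], bounds the probability $q(t,\epsilon)$ that some empirical cost is in error by more than $\epsilon$ at time $t$. With $k$ chosen so that $\mu_k\le\epsilon/4$, it reads

$$q(t,\epsilon)\le 8k\left(\frac{32e}{\epsilon}\ln\frac{32e}{\epsilon}\right)^{d(k)}\exp\left(-\lfloor t/k\rfloor\epsilon^2/512M^2\right). \tag{1.1}$$

Chaining and Haussler's packing bound [10] remove a logarithm from the resulting sample size, leaving a multiple of

$$k\,[d(k)+\ln(1/\delta)]\,M^2/\epsilon^2 \tag{1.2}$$

at confidence $1-\delta$. This still charges the whole loss for the longest relevant memory, although only a small part of the loss depends on the distant past.

Other work on dependent data rests on different hypotheses. The bounds of [22, 6, 7] require mixing, which can fail even for a stable first-order linear system with an i.i.d. input [1]. Phandoidaen and Richter [17] treat functions of i.i.d. sequences under bracketing and Hölder conditions, with summable dependence coefficients. Gonon, Grigoryeva and Ortega [9] treat contractive state-space models. Ziemann, Tu, Pappas and Matni [23] obtain fast rates for least squares, assuming mixing, a comparison of norms, and convexity or realizability. For a *single* loss function, the results of [14, 16] give the rate $t^{-1/2}$ when $\sum_k\mu_k/\sqrt k<\infty$. To our knowledge, the worst-case rate under the hypotheses of [20] has not been determined.

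The present paper answers all three questions, up to an iterated logarithm. Let $k_j$ be the memory needed for accuracy $4^{-j}M$, and let $d_j=d(k_j)$. We show that the worst-case error is governed by

$$R(t,\delta):=M\sum_{j\ge1}4^{-j}\min\left\{1,\sqrt{\frac{k_j\,[d_j+j+\ln(1/\delta)]}{t}}\right\}. \tag{1.3}$$

Thus each memory length is charged only for the part of the loss that requires it.

The difficulty lies in the expression $d_j+j$. The hypotheses bound the P-dimension of the truncations, but not that of the differences between successive truncations. A direct covering argument for these differences gives the *product* $jd_j$. We obtain the *sum* by averaging over the most recent inputs, after which the large, short-memory part of a model can be treated as a single number. We also show that the term $j$ cannot be dropped, even when the P-dimension is one.

Several ingredients are borrowed. Approximation by finite windows goes back to Ibragimov [11], and decompositions by conditional expectations at increasing lags are used in [16]. The use of a ghost sample much larger than the true one is due to Devroye [8]. Estimates related to our Lemma 1, for classes of small functions or of rare events, are in [13, 5]. The answer to Question 3 uses Assouad's method [3].

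The results fall short of an exact answer in one respect. The upper estimate has a second-order term containing an iterated logarithm. This term is often dominated by (1.3), but we do not know whether it can always be removed.

## 2 System Identification with Fading Memory

### 2.1 Preliminaries

In this section, we collect the standard facts to be used and state the problem. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. The symbol $\log^*y$ denotes the number of times that $\log_2$ must be applied to $y$ to obtain a number no larger than one.

The P-dimension of a real-valued family $\mathcal F$ is the largest $n$ for which there are pairs $(v_1,y_1),\dots,(v_n,y_n)$ such that $(1\{f(v_i)\ge y_i\})_{i\le n}$ takes all $2^n$ values as $f$ ranges over $\mathcal F$. It does not increase if we fix some of the arguments, subtract a fixed function, or compose with a fixed nondecreasing function; see [2], Chapter 11.

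For a probability measure $Q$, write $Qf=\int f\,dQ$. Let $N(\epsilon,\mathcal F,Q)$ be the least number of $L_2(Q)$-balls of radius $\epsilon$, with arbitrary centres, that cover $\mathcal F$. Given $H\ge D\ge1$, a finite family of measurable functions with values in $[-1,1]$ is called an **$(H,D)$-class** if

$$\ln N(\epsilon,\mathcal F,Q)\le H+D\ln(1/\epsilon)\quad\text{for all } Q \text{ and all } \epsilon\in(0,1].$$

**F1** ([10], Corollary 3). Suppose $\mathcal F$ takes values in an interval of length $b$ and has P-dimension at most $d$, where $d\ge1$. For $0<\epsilon\le1$, it has an $\epsilon b$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\epsilon)^d$. Consequently $\ln N(\epsilon b,\mathcal F,Q)\le Cd\ln(e/\epsilon)$.

**F2** ([19], Corollary 2.2.8 and Theorem 2.14.1). Suppose a finite family of random variables satisfies $Ee^{\nu(Y_f-Y_{f'})}\le e^{\nu^2\rho(f,f')^2/2}$ for all real $\nu$, where $\rho$ is a pseudometric with covering numbers $N_\rho$. Then

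$$E\max_{\rho(f,f')\le r}|Y_f-Y_{f'}|\le C\int_0^r\sqrt{\ln N_\rho(\epsilon)}\,d\epsilon .$$

Moreover, if $\hat Q$ is the empirical measure of $m$ independent samples from $Q$, then every $(H,D)$-class satisfies

$$E\max_f|\hat Qf-Qf|\le C\sqrt{H/m}. \tag{2.1}$$

**F3** (Hoeffding and McDiarmid; see [15]). A zero-mean random variable $X$ with values in an interval of length $b$ satisfies $Ee^{\nu X}\le e^{\nu^2b^2/8}$. If $Z$ is a function of independent variables, the $i$-th of which can change it by at most $b_i$, then $\Pr\{Z>EZ+r\}\le\exp(-2r^2/\sum_ib_i^2)$.

### 2.2 Problem Formulation

Let $U$ be a measurable space with a distinguished point $0$. Let $\{u_i\}_{i\in\mathbb Z}$ be i.i.d. with an unknown law $P$ on $U$, and put $\mathbf u_i=(u_{i-1},u_{i-2},\dots)$. A function on $U^k$ is evaluated at $\mathbf u_i$ through the first $k$ coordinates.

To each parameter $\theta\in\Theta$ corresponds a measurable loss $g(\theta):U^{\mathbb N}\to\mathbb R$. The example of [20] is

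$$g(\theta)(\mathbf v)=\|(f_{\rm true}-h(\theta))\cdot\mathbf v\|^2,$$

where $f_{\rm true}$ is the system and $h(\theta)$ is the model. Define

$$\hat J_t(\theta):=\frac1t\sum_{i=1}^tg(\theta)(\mathbf u_i),\qquad J(\theta):=E\,g(\theta)(\mathbf u_0),$$

$$\Delta_t:=\sup_{\theta\in\Theta}|\hat J_t(\theta)-J(\theta)|,\qquad q(t,\epsilon):=\Pr\{\Delta_t>\epsilon\}.$$

To avoid questions of measurability, we suppose that the supremum can be restricted to a fixed countable subset of $\Theta$. If $\theta_t$ minimizes $\hat J_t$ and $J^*:=\inf_\theta J(\theta)$, then

$$J(\theta_t)\le J^*+2\Delta_t. \tag{2.2}$$

This is the setting in which the proof of (1.1) is carried out. Bounded i.i.d. measurement noise $\eta_i$ can be included by regarding $(u_{i-1},\eta_i)$ as one input symbol, and imposing the assumptions of Section 4 on the resulting loss.

## 3 Uniform Convergence of Empirical Means over Finite Windows

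In this section, we prove two estimates for $(H,D)$-classes. Their useful feature is that the term of order one over the sample size involves $D$ but not $H$.

**Lemma 1** *Let $X_1,\dots,X_n$ be i.i.d. with law $Q$, and let $0<\sigma\le1$. Suppose $\mathcal F$ is an $(H,D)$-class such that $Qe^{\lambda f}\le e^{\lambda^2\sigma^2/2}$ for all $f\in\mathcal F$ and all real $\lambda$. Put $H_\sigma:=H+D\ln(1/\sigma)$. Then*

$$E\max_{f\in\mathcal F}\left|\frac1n\sum_{b=1}^nf(X_b)\right|\le C\left(\sigma\sqrt{\frac{H_\sigma}{n}}+\frac Dn\right).$$

**Proof:** The hypothesis implies that $Qf=0$. By passing to $\mathcal F\cup(-\mathcal F)$ and doubling $H$, we may omit the absolute value.

Fix $\lambda>0$ and let $W=\lceil e^{2\lambda}/\sigma^2\rceil$. Draw an i.i.d. array $X_{bw}$, $b\le n$, $w\le W$, from $Q$, and let $\hat Q$ be its empirical measure. Independently, draw i.i.d. uniform indices $\omega_1,\dots,\omega_n$ from $\{1,\dots,W\}$. It suffices to bound $E\max_fY_f$, where

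$$Y_f:=\frac1n\sum_{b=1}^nf(X_{b\omega_b}).$$

Define

$$\Gamma_1:=\max_f|\hat Qf|,\qquad\Gamma_2:=\lambda^{-1}\max_f|\hat Qe^{\lambda f}-Qe^{\lambda f}|.$$

The map $y\mapsto(e^{\lambda y}-1)/(\lambda e^\lambda)$ is a 1-Lipschitz map of $[-1,1]$ into itself, so it carries $\mathcal F$ to another $(H,D)$-class. Hence (2.1) gives

$$E\Gamma_1+E\Gamma_2\le Ce^\lambda\sqrt{H/(nW)}\le C\sigma\sqrt{H/n}. \tag{3.1}$$

Now condition on the array, and put $\rho(f,f')=\sqrt W\,\|f-f'\|_{L_2(\hat Q)}$. Then

$$\rho(f,f')^2\ge \frac1n\sum_b\max_w|(f-f')(X_{bw})|^2 .$$

By F3, the centred variables $\sqrt n\,(Y_f-\hat Qf)$ therefore satisfy the hypothesis of F2. There is a $\sigma$-net $\mathcal F_0\subseteq\mathcal F$ for $\rho$ with

$$\ln|\mathcal F_0|\le H_1:=H+D\ln(2\sqrt W/\sigma)\le3H_\sigma+D\lambda .$$

Since $\ln N_\rho(\epsilon)\le H_1+D\ln(\sigma/\epsilon)$ for $\epsilon\le\sigma$, F2 shows that

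$$E_\omega\max_{\mathcal F}Y_f\le E_\omega\max_{\mathcal F_0}Y_f+2\Gamma_1+C\sigma\sqrt{H_1/n}. \tag{3.2}$$

For each $f$, the arithmetic-geometric mean inequality gives

$$E_\omega e^{n\lambda Y_f}=\prod_b\frac1W\sum_we^{\lambda f(X_{bw})}\le(\hat Qe^{\lambda f})^n\le\exp\left(n\lambda^2\sigma^2/2+n\lambda\Gamma_2\right).$$

Summing over $\mathcal F_0$ and applying Jensen's inequality, we get

$$E_\omega\max_{\mathcal F_0}Y_f\le\frac{H_1}{n\lambda}+\frac{\lambda\sigma^2}2+\Gamma_2. \tag{3.3}$$

Because $H\le H_1$ and $\sigma\sqrt{H_1/n}\le H_1/(n\lambda)+\lambda\sigma^2$, the estimates (3.1)–(3.3) yield

$$E\max_fY_f\le C\left(\frac{H_\sigma}{n\lambda}+\frac Dn+\lambda\sigma^2\right).$$

Take $\lambda=\sigma^{-1}\sqrt{H_\sigma/n}$. ■

For a function $f$ on $U^k$, an integer $0\le K\le k$ and $x\in U^K$, define

$$f^x(v_1,\dots,v_k):=f(x_1,\dots,x_K,v_{K+1},\dots,v_k),\qquad\Pi_Kf:=\int f^x\,P^K(dx).$$

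Thus $f^x$ freezes the $K$ most recent inputs, and $\Pi_K$ averages over them. In particular, $\Pi_0f=f$ and $\Pi_kf=Ef(\mathbf u_0)$.

**Lemma 2** *Let $\mathcal F$ be an $(H,D)$-class on $U^k$, and let $1\le K\le k$. Then, for every $t\ge1$,*

$$E\max_{f\in\mathcal F}\left|\frac1t\sum_{i=1}^t(f-\Pi_Kf)(\mathbf u_i)\right|\le C\left(\sqrt{\frac{K[H+D\ln(k/K)]}{t}}+\frac{kD}t\right).$$

**Proof:** The left side is at most 2, so we may suppose that $t\ge2k$. Put $n=\lfloor t/(2k)\rfloor\ge t/(4k)$, and split the first $2nk$ instants into $2n$ intervals of length $k$. The remaining instants contribute at most $4k/t$. The odd-numbered intervals involve disjoint sets of inputs, and so do the even-numbered ones. It is therefore enough to check that Lemma 1 applies, with $\sigma^2=K/k$, to the functions

$$\Psi_f:=\frac1{2k}\sum_{i=1}^k(f-\Pi_Kf)(\mathbf u_i)$$

of the inputs $u_{1-k},\dots,u_{k-1}$.

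These functions take values in $[-1,1]$ and are linear in $f$. For any bounded $h$, Jensen's inequality gives

$$\Psi_h^2\le\frac1{2k}\sum_{i=1}^k\left(h^2+\Pi_K(h^2)\right)(\mathbf u_i).$$

Hence, for every law $Q$ of the inputs, there is a probability measure $Q'$ on $U^k$ such that $\|\Psi_h\|_{L_2(Q)}\le\|h\|_{L_2(Q')}$ for all $h$. So $\{\Psi_f\}$ is an $(H,D)$-class.

Next, $\Pi_Kf(\mathbf u_i)$ is the conditional expectation of $f(\mathbf u_i)$ given the inputs before time $i-K$. Along each residue class modulo $K$, the summands of $2k\Psi_f$ are thus martingale differences. There are at most $2k/K$ of them, and each has a conditional range of length at most 2. By F3 within each class, and convexity across the $K$ classes,

$$Ee^{2k\nu\Psi_f}\le\exp\left(\frac{(K\nu)^2}{2}\cdot\frac{2k}K\right)=e^{\nu^2Kk}.$$

With $\nu=\lambda/(2k)$, the right side is at most $e^{\lambda^2\sigma^2/2}$. ■

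## 4 A Multiscale UCEM Result

In this section, we answer Question 1. Let $\{\mu_k\}_{k\ge1}$ be a nonincreasing sequence tending to zero, and let $\{d(k)\}_{k\ge1}$ be a nondecreasing sequence of positive integers. Write

$$g_k(\theta)(\mathbf v):=g(\theta)(v_1,\dots,v_k,0,0,\dots).$$

The assumptions are as follows.

**A1.** $0\le g(\theta)(\mathbf v)\le M$ for all $\theta$ and $\mathbf v$.

**A2.** $|g(\theta)(\mathbf v)-g_k(\theta)(\mathbf v)|\le\mu_k$ for all $\theta$, $\mathbf v$ and $k\ge1$.

**A3.** For each $k\ge1$, the family $\{g_k(\theta):\theta\in\Theta\}$ has P-dimension at most $d(k)$.

The monotonicity of the two sequences is no restriction relative to [20]. Indeed, $\mu_k$ may be replaced by $\sup_{i\ge k}\mu_i$, and $g_k$ is obtained from $g_{k+1}$ by fixing an argument.

For $j\ge1$, define

$$k_j:=\min\{k\ge1:\mu_k\le4^{-j}M\},\qquad d_j:=d(k_j),\qquad L_j:=1+\log^*\frac{d_1+\dots+d_j}{d_j}.$$

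Note that $L_j\le1+\log^*j\le j$. Since $k_j>k$ exactly when $\mu_k>4^{-j}M$, we also have

$$\tfrac34M\sum_{j:\,k_j>k}4^{-j}\le\min\{\mu_k,M\}\le3M\sum_{j:\,k_j>k}4^{-j}. \tag{4.1}$$

Let $R(t,\delta)$ be as in (1.3), and put

$$R'(t):=M\sum_{j\ge1}4^{-j}\min\left\{1,\frac{L_jk_jd_j}t\right\}.$$

The main theorem is the following.

**Theorem 1** *There is a universal constant $C$ such that, under A1 through A3, for every input law, every $t\ge1$ and every $\delta\in(0,1)$,*

$$q\big(t,\;C[R(t,\delta)+R'(t)]\big)\le\delta,\qquad E\Delta_t\le C[R(t,1)+R'(t)]. \tag{4.2}$$

*Moreover,*

$$R'(t)\le\sqrt{1+\log^*t}\;R(t,1). \tag{4.3}$$

**Remark:** The theorem contains (1.2). To see this, choose $k$ with $\mu_k\le\epsilon/4$ and apply it to the family $\{g_k(\theta)\}$, for which $k_j\le k$ and $d_j\le d(k)$.

**Remark:** If the system and the models start from rest, then the $i$-th summand of $\hat J_t$ is $g_i(\theta)(\mathbf u_i)$. By (4.1), this changes $\hat J_t$ by at most $3M\sum_j4^{-j}\min\{1,k_j/t\}\le3R(t,1)$. So the theorem holds in that case too, and the infinite past need not be observed.

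**Proof:** We may take $M=1$ and, by monotone convergence, $\Theta$ finite. Put $k_0=0$ and $G_j(\theta)=g_{k_j}(\theta)$, so that each $G_0(\theta)$ is a constant. Applying A2 to an input truncated at $k_l$, or A1 if $i=0$, gives

$$|G_l(\theta)-G_i(\theta)|\le4^{-i},\qquad0\le i\le l. \tag{4.4}$$

Thus $\phi_l(\theta):=4^{l-1}[G_l(\theta)-G_{l-1}(\theta)]$ maps $U^{k_l}$ into $[-1,1]$. Let

$$Z_l:=\max_\theta\left|\frac1t\sum_{i=1}^t\phi_l(\theta)(\mathbf u_i)-E\phi_l(\theta)(\mathbf u_0)\right|.$$

Since $G_l(\theta)\to g(\theta)$ uniformly,

$$\Delta_t\le4\sum_{l\ge1}4^{-l}Z_l,\qquad 0\le Z_l\le2. \tag{4.5}$$

We use the following covering estimate, which is proved in Section 5. For $0\le K<k_l$, $x\in U^K$, any $Q$ and $0<\epsilon\le1$,

$$\ln N\big(\epsilon,\{\phi_l(\theta)^x\},Q\big)\le C\Big[\,l+\sum_{i\le l:\;k_i>K}d_i+d_l\ln(1/\epsilon)\Big]. \tag{4.6}$$

*Step 1: The expected value of $Z_l$.* Put $B_l:=\max_{1\le i\le l}2^{l-i}k_id_i$. We claim that

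$$EZ_l\le C\left(\sqrt{\frac{lk_l}t}+\sqrt{\frac{B_l}t}+\frac{L_lB_l}t\right). \tag{4.7}$$

Write $k=k_l$, $L=L_l$ and $D=B_l/k$, so that $D\ge d_l$. Define $T_0=0$ and $T_{a+1}=2^{T_a}$. Then $L$ is the least $a$ for which $T_ad_l\ge d_1+\dots+d_l$. Set

$$K_a:=\lfloor4^{-T_a}k\rfloor\quad(0\le a<L),\qquad K_L:=0 .$$

We first check that

$$\sum_{i\le l:\;k_i>K_a}d_i\le4T_aD,\qquad1\le a\le L. \tag{4.8}$$

For $a=L$, this follows from the description of $L$. For $a<L$, each index in the sum has $k_i>4^{-T_a}k$ and $k_id_i\le2^{i-l}kD$. Hence $d_i\le D\min\{1,2^{2T_a-(l-i)}\}$, and these bounds add up to at most $(2T_a+2)D\le4T_aD$.

Because $K_0=k$ and $K_L=0$, each $\phi=\phi_l(\theta)$ satisfies

$$\phi-E\phi(\mathbf u_0)=\sum_{a=0}^{L-1}\left(\Pi_{K_{a+1}}\phi-\Pi_{K_a}\phi\right).$$

Terms with $K_{a+1}=K_a$ vanish. For the others,

$$\Pi_{K_{a+1}}\phi-\Pi_{K_a}\phi=\int\left(\phi^x-\Pi_{K_a}\phi^x\right)P^{K_{a+1}}(dx).$$

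The maximum of an average is at most the average of the maxima. So it suffices to bound the contribution of the integrand for each fixed $x$.

By (4.6) and (4.8), the family $\{\phi_l(\theta)^x\}$ is a $(C[l+T_{a+1}D],\,CD)$-class. Also

$$K_a\le k/T_{a+1}^2,\qquad K_a\ln(k/K_a)\le\sqrt{kK_a}\le k/T_{a+1}.$$

Lemma 2, with $K=K_a$, now shows that the $a$-th term contributes at most

$$C\left(\sqrt{\frac{k(l+D)}{T_{a+1}\,t}}+\frac{kD}t\right)$$

to $EZ_l$. Since $\sum_aT_{a+1}^{-1/2}<\infty$ and $kD=B_l$, this proves (4.7).

*Step 2: Deviations.* Suppose $k_l\le t$. Split the inputs on which $Z_l$ depends into at most $3t/k_l$ groups, each consisting of at most $k_l$ consecutive inputs. A group affects at most $2k_l$ summands, so it can change $Z_l$ by at most $4k_l/t$. By F3,

$$\Pr\left\{Z_l>EZ_l+\sqrt{24k_l[l+\ln(1/\delta)]/t}\right\}\le\delta e^{-l}.$$

If $k_l>t$, this holds trivially because $Z_l\le2$. Hence, with probability at least $1-\delta$, for all $l$ simultaneously,

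$$Z_l\le C\min\left\{1,\sqrt{\frac{k_l[l+\ln(1/\delta)]}t}\right\}+C\min\left\{1,\sqrt{\frac{B_l}t}+\frac{L_lB_l}t\right\}. \tag{4.9}$$

By (4.7), the same bound with $\delta=1$ holds for $EZ_l$.

*Step 3: Summation.* When (4.9) is inserted into (4.5), the first minimum contributes at most $CR(t,\delta)$. To handle the second, put

$$w_i:=\min\left\{1,\sqrt{k_id_i/t}+L_ik_id_i/t\right\}.$$

For $i\le l$ we have

$$\frac{d_1+\dots+d_l}{d_l}\le\frac{d_1+\dots+d_i}{d_i}+l-i.$$

As $T_{a+1}\ge T_a+1$, it follows that $L_l\le L_i+l-i\le(1+l-i)L_i$. By considering the index $i$ that attains $B_l$, we see that the second minimum is at most $\sum_{i\le l}(1+l-i)2^{l-i}w_i$. Now

$$\sum_l4^{-l}\sum_{i\le l}(1+l-i)2^{l-i}w_i=4\sum_i4^{-i}w_i\le4[R(t,1)+R'(t)].$$

This proves (4.2).

Finally, $\min\{1,Ly\}\le\sqrt L\min\{1,\sqrt y\}$ for $L\ge1$ and $y\ge0$. This gives (4.3) for the terms with $j\le t$. For $j>t$, the minimum in (1.3) already equals one. ■

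## 5 Bounds on the Covering Numbers

In this section, we supply the estimate left open above, keeping the same notation.

**Lemma 3** *Under A1 through A3 with $M=1$, the inequality (4.6) holds.*

**Remark:** The scales whose memory is at most $K$ enter (4.6) only through the term $l$, whatever their P-dimensions. This is why (1.3) contains a sum where a direct argument gives a product.

**Proof:** Let $p$ be the largest index with $k_p\le K$, so that $0\le p<l$. Throughout, the first $K$ arguments are frozen at $x$, and we omit the superscript. Each $G_p(\theta)$ is then a constant in $[0,1]$.

Put $\eta=4^{-l}\epsilon$. It is enough to cover $\{G_m(\theta)\}$ to within $\eta$, at the stated cost, for $m=l-1$ and for $m=l$. The rescaled differences of the centres then cover $\{\phi_l(\theta)\}$ to within $\epsilon$.

Cut $\{p+1,\dots,m\}$ into maximal runs on which $\lfloor\log_2d_i\rfloor$ is constant. Let $i_1<\dots<i_r$ be their right endpoints, and put $i_0=p$. Thus $i_r=m$, with $r=0$ if $m=p$. Summing a geometric series gives

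$$\sum_{a\ge1:\;i_{a-1}<i}d_{i_a}\le4d_i,\qquad p<i\le m. \tag{5.1}$$

Let $\eta_a=2^{a-r-1}\eta$, so that $\eta_0+\dots+\eta_r<\eta$. We construct finite sets $\mathcal A_a$ that cover $\{G_{i_a}(\theta)\}$ to within $\eta_0+\dots+\eta_a$. For $\mathcal A_0$, take a grid of constants in $[0,1]$. Since $r\le l$, we have $\ln|\mathcal A_0|\le Cl+\ln(1/\epsilon)$.

Given $\mathcal A_{a-1}$, put $s=4^{-i_{a-1}}$, and let $[y]_s$ denote the point of $[-s,s]$ nearest to $y$. For each $A\in\mathcal A_{a-1}$, the family $\{[G_{i_a}(\theta)-A]_s:\theta\in\Theta\}$ has P-dimension at most $d_{i_a}$, and its values lie in an interval of length $2s$. By F1 and the inequality $r-a<l-i_{a-1}$, it has an $\eta_a$-cover $\mathcal B_A$ with

$$\ln|\mathcal B_A|\le Cd_{i_a}\left[l-i_{a-1}+\ln(1/\epsilon)\right].$$

Let $\mathcal A_a=\{A+B:A\in\mathcal A_{a-1},\,B\in\mathcal B_A\}$. By (4.4), we have the pointwise inequality

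$$\big|G_{i_a}(\theta)-A-[G_{i_a}(\theta)-A]_s\big|=\big(|G_{i_a}(\theta)-A|-s\big)_+\le|G_{i_{a-1}}(\theta)-A|.$$

Choosing for $A$ the approximant of $G_{i_{a-1}}(\theta)$ shows that $\mathcal A_a$ has the required accuracy.

It remains to add up the costs. By (5.1) and the monotonicity of $d_i$, we have $\sum_ad_{i_a}\le4d_l$ and

$$\sum_{a=1}^rd_{i_a}(l-i_{a-1})=\sum_{i=p+1}^l\ \sum_{a\ge1:\;i_{a-1}<i}d_{i_a}\le4\sum_{i=p+1}^ld_i .$$

The indices $p<i\le l$ are exactly those in the sum in (4.6). ■

## 6 Lower Bounds

In this section, we answer Questions 2 and 3. For each choice of $M$, $\{\mu_k\}$ and $\{d(k)\}$, one family serves for both questions, and for all $t$ and $\delta$. The standard normal distribution function is denoted by $\Phi$.

**Theorem 2** *There are universal constants $c,\delta_0>0$ with the following property. For any $M$, $\{\mu_k\}$ and $\{d(k)\}$ as in Section 4, there are an input law on $U=[0,1]$ and a family satisfying A1 through A3 such that*

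$$q\big(t,\,cR(t,\delta)\big)>\delta\qquad\text{for all }t\ge1\text{ and }0<\delta\le\delta_0 .$$

**Remark:** The family consists of squared errors, as one sees by taking $f_{\rm true}=0$ and $h(\theta)=\sqrt{g(\theta)}$.

**Proof:** *Step 1: The family.* Choose a Borel isomorphism $v\mapsto(\xi_{-1}(v),\xi_0(v),\xi_1(v),\dots)$ from $[0,1]$ onto the space of real sequences. Let $P$ be the law under which the $\xi_r$ are independent standard normal variables. This law has no atoms. Let $s(v)=1$ if $\xi_{-1}(v)\ge0$, and $s(v)=-1$ otherwise.

Put $n_j=j+\lfloor(d_j-1)/2\rfloor$. This sequence is strictly increasing, and $3n_j\ge d_j+j$. For $\theta\in\Theta:=\{-1,1\}^{\mathbb N}$, define

$$V_j(\theta)(\mathbf v):=\sum_{i=1}^{k_j}\Big[\xi_0(v_i)+n_j^{-1/2}\sum_{r=1}^{n_j}\theta_r\xi_r(v_i)\Big],$$

$$\chi_j(\theta)(\mathbf v):=1\{v_{k_j}\ne0\text{ and }V_j(\theta)(\mathbf v)>0\},$$

$$g(\theta)(\mathbf v):=\frac M2+\frac M2\sum_{j\ge1}4^{-j}\big[(1+\theta_{n_j})s(v_1)+\chi_j(\theta)(\mathbf v)\big]. \tag{6.1}$$

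The map $\theta\mapsto g(\theta)$ is continuous in the supremum norm, so the countability requirement of Section 2.2 is met.

*Step 2: The assumptions.* Each bracket in (6.1) is at most 3 in absolute value, which gives A1. Truncation at $k\ge1$ deletes the $\chi_j$ with $k_j>k$ and changes nothing else. So A2 follows from (4.1).

To check A3, call the coordinates $\theta_{n_1},\theta_{n_2},\dots$ the *digits* of $\theta$. Apart from the digits, $g_k(\theta)$ depends on at most $\kappa=\lfloor(d(k)-1)/2\rfloor$ coordinates. Fix these, and order the parameters lexicographically by their digits.

Suppose $\theta$ exceeds $\theta'$ and they first differ at the $j$-th digit. The terms before the $j$-th agree, so

$$s(v_1)\,[g_k(\theta)-g_k(\theta')](\mathbf v)\ge\frac M2\Big[4^{-j}(2-1)-3\sum_{i>j}4^{-i}\Big]=0 .$$

At every $\mathbf v$, therefore, $g_k(\theta)(\mathbf v)$ is monotone along the order, and a comparison with a threshold changes its outcome at most once. Thus $n$ comparisons produce at most $n+1$ patterns. Releasing the fixed coordinates gives at most $2^\kappa(n+1)$ patterns. For $n=d(k)+1$, this is at most $2^{(n-2)/2}(n+1)<2^n$, which proves A3.

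*Step 3: A parameter fitted to the data.* Write $z=\ln(1/\delta)$ and $R=R(t,\delta)$. Let $m\ge t$ be an integer to be chosen, let $I=\{t-m,\dots,t-1\}$, and put

$$\zeta_r:=m^{-1/2}\sum_{i\in I}\xi_r(u_i)\quad(r\ge0),\qquad\hat\theta_r:=\operatorname{sign}\zeta_r\quad(r\ge1).$$

The $\zeta_r$ are independent standard normal variables. Consider the event

$$\mathcal E:=\Big\{\zeta_0\ge\sqrt{z/2},\ \text{ and }\ \sum_{r=1}^n|\zeta_r|\ge n/2\text{ for all }n\Big\}.$$

We have $E|\zeta_1|>1/2$, and a random walk with positive drift stays nonnegative with positive probability. Also $1-\Phi(y)\ge ce^{-y^2}$ for $y\ge0$. Hence $\Pr(\mathcal E)\ge c\sqrt\delta$.

Condition on $\zeta=(\zeta_r)_{r\ge0}$, and suppose that $\mathcal E$ occurs. For fixed $j$, the variables

$$\xi_0(u_i)+n_j^{-1/2}\sum_{r\le n_j}\hat\theta_r\xi_r(u_i),\qquad i\in\mathbb Z,$$

are then jointly Gaussian, with covariances $2\cdot1\{i=i'\}-(2/m)1\{i,i'\in I\}$. Their means vanish outside $I$, and are at least $\frac12\sqrt{(z+n_j)/m}$ on $I$.

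It follows that, for $1\le i\le t$, the variable $V_j(\hat\theta)(\mathbf u_i)$ has a positive conditional mean and conditional variance at most $2k_j$. Let $\bar\chi_j$ be the average of $\chi_j(\hat\theta)(\mathbf u_i)$ over these $i$. Then $E[\bar\chi_j\mid\zeta]\ge1/2$ for every $j$. If $t+k_j\le m$, all the windows lie in $I$, and

$$E[\bar\chi_j\mid\zeta]\ge\Phi\left(\sqrt{\frac{k_j(z+n_j)}{8m}}\right)\ge\frac12+c\min\left\{1,\sqrt{\frac{k_j(z+n_j)}m}\right\}. \tag{6.2}$$

Sums over disjoint windows have nonpositive conditional covariance. By Slepian's inequality [18], two such jointly Gaussian variables are both positive with probability at most the product of the individual probabilities. Hence

$$\operatorname{Var}(\bar\chi_j\mid\zeta)\le\min\{1,k_j/t\}. \tag{6.3}$$

*Step 4: Conclusion.* For each fixed $\theta$ we have $E\chi_j(\theta)(\mathbf u_0)=1/2$. Therefore

$$X:=\hat J_t(\hat\theta)-J(\hat\theta)=\frac M2\sum_j4^{-j}\left[(1+\hat\theta_{n_j})\bar s+\bar\chi_j-\tfrac12\right],$$

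where $\bar s=t^{-1}\sum_{i=1}^ts(u_{i-1})$ is independent of $\zeta$, with mean zero and variance $1/t$. By (6.3) and Minkowski's inequality, the conditional standard deviation of $X$ is at most $3R/2$.

If the terms with $k_j\le t$ make up at least half of $R$, choose $m=2t$. Otherwise, let $j_0$ be the first index with $k_{j_0}>t$. In that case $R\le\frac83M4^{-j_0}$, and we choose $m=2k_{j_0}$. In both cases, (6.2) gives $E[X\mid\zeta]\ge2c_1R$ on $\mathcal E$, with $c_1>0$ universal.

By the one-sided Chebyshev inequality, on $\mathcal E$ we have

$$\Pr\{X>c_1R\mid\zeta\}\ge\frac{c_1^2}{c_1^2+9/4}.$$

Thus $q(t,c_1R)\ge c\sqrt\delta$, which exceeds $\delta$ for all sufficiently small $\delta$. ■

**Theorem 3** *Consider the family (6.1), with $f_{\rm true}=0$ and $h(\theta)=\sqrt{g(\theta)}$. Let $t\ge1$, and let $\tilde\theta\in\Theta$ be produced by any algorithm, possibly randomized, from the inputs $u_0,\dots,u_{t-1}$ and the corresponding outputs. Then there is an input law under which*

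$$EJ(\tilde\theta)-J^*\ge cR(t,1).$$

**Remark:** By (2.2) and Theorem 1, minimizing the empirical cost is therefore optimal in the worst case, to within the factor $C\sqrt{1+\log^*t}$.

**Proof:** Fix $0<b\le t^{-1/2}$. For $\vartheta\in\Theta$, obtain $P_\vartheta$ from $P$ by changing the mean of $\xi_r$ to $-b\vartheta_r$ for each $r\ge1$. Let $\pi_j(\theta)$ be the fraction of the indices $r\le n_j$ at which $\theta_r\ne\vartheta_r$, and put $A_j=b\sqrt{k_jn_j/2}$. Under $P_\vartheta$,

$$J(\theta)=\frac M2+\frac M2\sum_j4^{-j}\,\Phi\big(-A_j[1-2\pi_j(\theta)]\big).$$

Every term is minimized at $\theta=\vartheta$. If $A_j\le1$, the value of $\Phi$ in the $j$-th term exceeds its minimum by at least $cA_j\pi_j(\theta)$.

Let $\vartheta$ consist of independent fair signs. The outputs vanish, so the data bear on $\vartheta_r$ only through $t$ observations of a normal variable with mean $-b\vartheta_r$ and variance one. Any estimate of $\vartheta_r$ is thus wrong with probability at least $\Phi(-b\sqrt t)\ge\Phi(-1)$. Averaging over $\vartheta$, we find an input law $P_\vartheta$ for which

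$$EJ(\tilde\theta)-J^*\ge cM\sum_{j:\,A_j\le1}4^{-j}A_j. \tag{6.4}$$

Let $j_1$ be the first index with $k_{j_1}n_{j_1}>t$. With $b=t^{-1/2}$, the right side of (6.4) is at least a constant times the part of $R(t,1)$ with $j<j_1$. With $b=(k_{j_1}n_{j_1})^{-1/2}$, it is at least $cM4^{-j_1}$, and hence at least a constant times the remaining part. One of these two choices proves the theorem. ■

## 7 Sample Complexities

In this section, we translate the estimates into record lengths, taking $M=1$. Let $t^*(\epsilon,\delta)$ be the least positive integer such that $q(t,\epsilon)\le\delta$ for all $t\ge t^*$, all input laws and all families satisfying A1 through A3. Define

$$S(\epsilon,\delta):=\frac1{\epsilon^2}\Big(\sum_{j:\,4^{-j}>\epsilon}4^{-j}\sqrt{k_j[d_j+j+\ln(1/\delta)]}\Big)^2,\qquad S'(\epsilon):=\frac1\epsilon\sum_{j:\,4^{-j}>\epsilon}4^{-j}L_jk_jd_j .$$

**Corollary 1** *For $\epsilon>0$ and $0<\delta\le\delta_0$,*

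$$S(C\epsilon,\delta)\le t^*(\epsilon,\delta)\le1+S(c\epsilon,\delta)+S'(c\epsilon).$$

**Proof:** At $t=t^*$, Theorem 2 forces $R(t,\delta)\le C\epsilon$. Then none of the minima in (1.3) with $4^{-j}>C\epsilon$ equals one, which gives the first inequality. Conversely, if $t\ge S(\epsilon',\delta)+S'(\epsilon')$, then $R(t,\delta)$ and $R'(t)$ are both at most $\epsilon'+\frac43\epsilon'$, and Theorem 1 applies. ■

As an illustration, let $d(k)=\lceil dk^\beta\rceil$ with $d\ge1$ and $\beta\ge0$. If $\mu_k=e^{-k/\tau}$ with $\tau\ge1$, then $k_j$ is of order $j\tau$. If $\mu_k=k^{-\alpha}$, then $k_jd_j$ is of order $d4^{\gamma j}$, where $\gamma:=(1+\beta)/\alpha$. In the latter case, $L_j$ and $j/d_j$ are bounded when $\beta>0$. When $\beta=0$, separating the cases $j\le2^d$ and $j>2^d$ gives $L_jd\le C(d+d\log^*d+j)$.

Evaluating the sums yields the following table. Here $\delta=\delta_0$, $\epsilon$ is small, $\ell:=\ln(1/\epsilon)$, and the suppressed constants depend only on $\alpha$ and $\beta$.

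| Memory | Length required by (1.1), at least | Order of $t^*$ |
|---|---|---|
| $e^{-k/\tau}$ | $d\tau^{1+\beta}\epsilon^{-2}\ell^{2+\beta}$ | $d\tau^{1+\beta}\epsilon^{-2}$ |
| $k^{-\alpha}$, $\gamma<2$ | $d\epsilon^{-2-\gamma}\ell$ | $d\epsilon^{-2}$ |
| $k^{-\alpha}$, $\gamma=2$, $\beta>0$ | $d\epsilon^{-4}\ell$ | $d\epsilon^{-2}\ell^2$ |
| $k^{-\alpha}$, $\gamma=2$, $\beta=0$ | $d\epsilon^{-4}\ell$ | $(d+\ell)\epsilon^{-2}\ell^2$ |
| $k^{-\alpha}$, $\gamma>2$, $\beta>0$ | $d\epsilon^{-2-\gamma}\ell$ | $d\epsilon^{-\gamma}$ |
| $k^{-\alpha}$, $\gamma>2$, $\beta=0$ | $d\epsilon^{-2-\gamma}\ell$ | between $(d+\ell)\epsilon^{-\gamma}$ and $(d+d\log^*d+\ell)\epsilon^{-\gamma}$ |

The refinement (1.2) saves only one factor $\ell$ in the middle column. Even in the last row, the order in $\epsilon$ is exact for each fixed $d$.

**Corollary 2** *Suppose $\{d(k)\}$ is bounded. Then $E\Delta_t=O(t^{-1/2})$ for every input law and every family satisfying A1 through A3 if and only if*

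$$\sum_{k\ge1}\mu_k\sqrt{\frac{\ln k}k}<\infty. \tag{7.1}$$

**Remark:** Thus the condition $\sum_k\mu_k/\sqrt k<\infty$, which suffices for one model, does not suffice for a family of P-dimension one.

**Proof:** Put $\Sigma=\sum_j4^{-j}\sqrt{jk_j}$. If $\Sigma<\infty$, the rate follows from Theorem 1 and $L_j\le j$. If $\Sigma=\infty$, then $\sqrt t\,R(t,\delta_0)\to\infty$ by monotone convergence, and the rate fails for the family of Theorem 2.

By (4.1) and an exchange of summations, (7.1) is equivalent to the convergence of $\sum_j4^{-j}\sqrt{k_j\ln k_j}$. In this series and in $\Sigma$, the terms with $k_j\le2^j$ have a finite sum, and the terms with $2^j<k_j\le16^j$ are comparable. If $k_j>16^j$ infinitely often, both series diverge. So they converge or diverge together. ■

## 8 Conclusions

In this paper, the worst-case rate of uniform convergence for model families with fading memory and finite P-dimension has been determined up to an iterated logarithm, and up to a constant in most of the standard cases. With the same precision, no identification algorithm improves on minimizing the empirical cost.

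Three matters remain open. The first is whether $R'(t)$ can always be deleted from Theorem 1. The second is to obtain numerical constants small enough for use in controller design. The third is to find the exact rates for particular smooth model structures, which may be faster than those of the discontinuous family used in Section 6.
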